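# A Short Proof of Linear Convergence for Sequential Bayesian Quadrature

Claude

*Autonomous unpublished manuscript*

## Abstract

Khanna, Kim, Ghosh and Koyejo explain the predictions of a black box model by selecting training examples with Sequential Bayesian Quadrature (SBQ). Their main theorem says that $\frac Mm r\log\frac1\epsilon$ greedy selections close all but an $\epsilon$ fraction of the gap to the best $r$ examples, where $m$ and $M$ are sparse eigenvalues of the kernel matrix. We prove this bound, with the same constant, by expanding one sum of squares. The argument uses no weak submodularity, projections, optimality equations or step size optimization. We also settle how $m$ must be read. The discussion following the original theorem takes it over the greedy set together with $r$ further points, and we prove that version in full. The displayed statement takes it over sets of size $2r$. That version follows for up to $r+1$ selections, and we show by example that it is false in general.

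## 1 Introduction

A few well chosen training examples can tell a person a good deal about why a model predicts as it does. Khanna et al. [1] choose such examples by embedding the data with a Fisher kernel and greedily approximating the mean of the test set. Their convergence theorem (Theorem 2 of the arXiv version) is proved by reducing SBQ to forward regression and then citing two results: a spectral bound on the submodularity ratio [2] and a greedy guarantee for weakly submodular functions [3].

Our goal is a proof that needs neither result, nor a substitute for them. Take the current weights and move a single one of them a fraction $m/M$ of the way to its value in the optimal solution. Summed over all coordinates, the improvements from these trial moves are at least $m/M$ times the remaining gap. At most $r$ of the moves can help, and the greedy step is as good as any of them. This is the entire argument.

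The contributions of this note are:

- A self-contained proof of the convergence bound, consisting of one displayed computation and the usual geometric recursion (Theorem 1, proved in Appendix A.1).
- A counterexample showing that the sparsity order $2r$ printed in [1] has to be corrected (Proposition 2). The proof of Theorem 1 does not depend on it.

**Related work:** Bounds of this form for greedy sparse approximation go back to Natarajan [4]. Proofs were later given by Shalev-Shwartz, Srebro and Zhang [5], Das and Kempe [2], Boutsidis, Liberty and Sviridenko [6], and Elenberg et al. [3]. We compare with these in Section 4. For SBQ itself, Khanna, Hodgkinson and Mahoney [7] avoid submodularity by passing through weighted kernel herding. They impose their eigenvalue assumption on the selected and optimal atoms jointly.

Our proof combines two existing ideas. Averaging coordinate moves over the optimal support is taken from [5]. Comparing with a point part of the way to the optimum, with the fraction set by the condition number, is familiar from the analysis of proximal gradient and coordinate descent methods [8, 9]. The closing recursion is the standard one for greedy algorithms [10]. What we add is the observation that, with the fraction fixed at $m/M$, the intermediate estimates of the earlier proofs become unnecessary.

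## 2 Background

We first fix notation. Sets are written $\mathsf S$, coefficient vectors $\mathbf w$ and matrices $\mathbf K$. Logarithms are natural. The kernel maps the $n$ training points to features $\phi_1,\dots,\phi_n$ in a real Hilbert space $\mathcal H$, and $\mu\in\mathcal H$ is the mean feature of the test set. Put $\mathbf K_{ij}=\langle\phi_i,\phi_j\rangle$ and $\mathbf z_j=\langle\mu,\phi_j\rangle$. The sparse eigenvalues $m_s$ and $M_s$ are the minimum and maximum of
$$\mathbf h^\top\mathbf K\mathbf h=\Big\|\sum_j h_j\phi_j\Big\|^2$$
over unit vectors $\mathbf h$ with at most $s$ nonzero entries.

### 2.1 Bayesian Quadrature

The cost of a set $\mathsf S$ of training points is
$$v(\mathsf S)=\min_{\operatorname{supp}(\mathbf w)\subseteq\mathsf S}\Big\|\mu-\sum_j w_j\phi_j\Big\|^2. \tag{1}$$
This is the posterior variance $\|\mu\|^2-\mathbf z_{\mathsf S}^\top\mathbf K_{\mathsf{SS}}^{-1}\mathbf z_{\mathsf S}$ used in [1], as observed by Huszár and Duvenaud [11]. Indeed, with $\mathbf b=\mathbf K_{\mathsf{SS}}^{-1}\mathbf z_{\mathsf S}$, the squared norm in (1) equals that variance plus $(\mathbf w_{\mathsf S}-\mathbf b)^\top\mathbf K_{\mathsf{SS}}(\mathbf w_{\mathsf S}-\mathbf b)$. Formula (1) also makes sense when $\mathbf K_{\mathsf{SS}}$ is singular, and it shows that enlarging $\mathsf S$ cannot increase $v$.

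### 2.2 The Greedy Algorithm

SBQ (Algorithm 1 of [1]) starts from $\mathsf S_0=\emptyset$ and sets $\mathsf S_{i+1}=\mathsf S_i\cup\{j\}$, where $j\notin\mathsf S_i$ minimizes $v(\mathsf S_i\cup\{j\})$. Ties are broken arbitrarily. After $k$ steps, with $1\le k\le n$, it returns $\mathsf S_k$.

## 3 Analysis

In this section we state the guarantee and relate it to the wording of [1]. Proofs are in the appendix.

**Theorem 1.** *Let $\mathsf S^\star$ be any set of $r\ge1$ training points, for instance an optimal one. Let $0<m\le M$ satisfy*

1. *$\mathbf K_{jj}\le M$ for all $j$;*
2. *$\mathbf h^\top\mathbf K\mathbf h\ge m\|\mathbf h\|^2$ for all $\mathbf h$ supported on $\mathsf S_{k-1}\cup\mathsf S^\star$.*

*If $\epsilon>0$ and $k\ge\frac Mm r\log\frac1\epsilon$, then*
$$v(\mathsf S_k)-v(\mathsf S^\star)\le\epsilon\,\big(v(\emptyset)-v(\mathsf S^\star)\big).$$

**Discussion:** Condition 1 holds for $M=M_{r+1}$, the choice in [1], and already for $M=M_1$. Condition 2 holds whenever $m$ bounds the eigenvalues from below on the greedy set joined with an arbitrary set of size $r$. This is the requirement given in the discussion after the theorem in [1]. In particular, one may take $m=m_{k+r}$ whenever it is positive. The assumption in [1] that $\mathcal H$ is finite dimensional is not needed.

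### 3.1 The Sparsity Order

The displayed statement in [1] has $m=m_{2r}$. When $k\le r+1$ we have $|\mathsf S_{k-1}\cup\mathsf S^\star|\le2r$, so Theorem 1 gives that statement exactly. For longer runs, the results cited in [1] involve an eigenvalue whose order grows with $k$ (see [3, Theorem 1 and Corollary 1]). This growth cannot be avoided.

**Proposition 2.** *Let $r=2$. For every $k\ge2$ there is a finite dimensional instance with unit norm features and an optimal pair $\mathsf S^\star$ such that $M_3\le3$, $m_s\ge\frac9{25s}$ for all $s$, and*
$$v(\emptyset)=1,\qquad v(\mathsf S^\star)=0,\qquad v(\mathsf S_k)=\frac1{k+1}.$$

Take $k=500$ and $\epsilon=10^{-3}$. Then
$$\frac{M_{r+1}}{m_{2r}}\,r\log\frac1\epsilon\le\frac{200}3\log1000<500,$$
yet $v(\mathsf S_k)=1/501>\epsilon$. So the statement with $m_{2r}$ is false. Appendix A.2 shows that it remains false for Fisher kernels.

More generally, taking $\epsilon=1/(k+2)$ rules out every order $s\le 3k/(50\log(k+2))$. The order $k+r$ is therefore necessary, for $r=2$, up to a factor $O(\log k)$.

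If only $m_{2r}$ is controlled, the correct dependence on the accuracy is $1/\epsilon$. Altschuler et al. [12, Theorem 1] show that $16r/(\sigma\epsilon)$ steps suffice, where $\sigma\ge m_{2r}/M_1$ is the least eigenvalue of the Gram matrix of the normalized features in an optimal $\mathsf S^\star$. Our instance is a variant of their lower bound example, to which we add an estimate of the sparse eigenvalues.

## 4 Relationship with Earlier Proofs

The proofs below, like ours, show that one greedy step from a set $\mathsf S$ removes a fraction $m/(Mr)$ of the gap. They differ in how they establish this.

- The proofs in [2] and [6] project the features of $\mathsf S^\star$ away from the span of $\mathsf S$ and renormalize them. A separate argument then shows that this does not lower the least eigenvalue. The proof in [1] rests on this route.
- The proof in [5], reproduced in [13, Lemma A.3], uses the optimality equations on $\mathsf S$, a weighted average of coordinate steps and an optimized step length. It finishes with the arithmetic-geometric mean inequality and a comparison of the $\ell_1$ and $\ell_2$ norms.
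- The simplest earlier proof we know is that of [3], specialized to least squares. Write $c_j$ for the inner product of $\phi_j$ with the current residual. That proof combines three facts, each obtained from its own quadratic optimization:
$$c_j=0\ \ (j\in\mathsf S),\qquad v(\mathsf S)-v(\mathsf S\cup\mathsf S^\star)\le\frac1m\sum_{j\in\mathsf S^\star}c_j^2,\qquad v(\mathsf S)-v(\mathsf S\cup\{j\})\ge\frac{c_j^2}M.$$

Our proof uses none of these three facts. It compares the individual gains with the gap directly, by evaluating (1) at explicit weights.

The saving is visible when the weights in (1) are required to be nonnegative. The first and third facts can then fail, and Gurumoorthy et al. [14] prove weak submodularity afresh for this setting. Our proof applies unchanged, because each trial weight lies between a current weight and an optimal one.

**Conclusion:** The linear convergence of SBQ over a discrete candidate set follows from a single expansion of squares. The eigenvalue hypothesis is needed only on the selected points together with the comparison set, and it cannot be replaced by a hypothesis on sets of size $2r$.

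## A Appendix

### A.1 Proof of Theorem 1

Put $\eta=m/M$ and $\Delta_i=v(\mathsf S_i)-v(\mathsf S^\star)$. Fix $i<k$, and let $\mathbf w$ and $\mathbf w^\star$ attain the minimum in (1) for $\mathsf S_i$ and $\mathsf S^\star$. With all sums over $j\in\mathsf S_i\cup\mathsf S^\star$, set
$$\rho=\mu-\sum_jw_j\phi_j,\qquad d_j=(w^\star_j-w_j)\phi_j,\qquad d=\sum_jd_j.$$
Then $\|\rho\|^2=v(\mathsf S_i)$ and $\|\rho-d\|^2=v(\mathsf S^\star)$. Conditions 1 and 2 give $\eta\sum_j\|d_j\|^2\le m\|\mathbf w^\star-\mathbf w\|^2\le\|d\|^2$. Hence
$$\sum_j\Big(\|\rho\|^2-\|\rho-\eta d_j\|^2\Big)=2\eta\langle\rho,d\rangle-\eta^2\sum_j\|d_j\|^2\ \ge\ \eta\Big(2\langle\rho,d\rangle-\|d\|^2\Big)=\eta\Delta_i.$$

The vector $\rho-\eta d_j$ is the residual of weights supported on $\mathsf S_i\cup\{j\}$, so the $j$th term on the left is at most $v(\mathsf S_i)-v(\mathsf S_i\cup\{j\})$. This bound is zero for $j\in\mathsf S_i$. For each of the at most $r$ other indices, it is at most the greedy gain $\Delta_i-\Delta_{i+1}\ge0$. Thus $r(\Delta_i-\Delta_{i+1})\ge\eta\Delta_i$, that is, $\Delta_{i+1}\le(1-\eta/r)\Delta_i$.

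Since $1-\eta/r\ge0$ and $\Delta_0\ge0$, we conclude that $\Delta_k\le(1-\eta/r)^k\Delta_0\le e^{-\eta k/r}\Delta_0\le\epsilon\Delta_0$. ∎

### A.2 Proof of Proposition 2

Let $f,u_0,u_1,\dots,u_k$ be an orthonormal basis of $\mathbb R^{k+2}$, and use the linear kernel. The test set is the single unit vector
$$\mu=\frac{u_0}{\sqrt{k+1}}+\sum_{l=1}^k\frac{u_l}{\sqrt{l(l+1)}}.$$
The training points are the unit vectors $u_1,\dots,u_k$ and $a_\pm=(3\mu\pm4f)/5$. We have $v(\emptyset)=1$. Since $\mu=\frac56(a_++a_-)$, the pair $\mathsf S^\star=\{a_+,a_-\}$ has cost zero. Every $3\times3$ principal submatrix of $\mathbf K$ has trace 3, so $M_3\le3$.

*The greedy run.* Suppose that exactly $u_1,\dots,u_i$ have been selected, where $0\le i<k$. The residual $\rho$ has squared norm $R=1/(i+1)$. Among the remaining $u_l$, the unique best choice is $u_{i+1}$, with gain
$$\frac1{(i+1)(i+2)}=\frac{R^2}{R+1}.$$
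The component of $a_\pm$ orthogonal to the selected points is $(3\rho\pm4f)/5$. Its gain is therefore
$$\frac{\langle\rho,3\rho\pm4f\rangle^2}{\|3\rho\pm4f\|^2}=\frac{R^2}{R+16/9},$$
which is strictly smaller. So SBQ selects $u_1,\dots,u_k$ in order, and $v(\mathsf S_k)=1/(k+1)$.

*The sparse eigenvalues.* Let $\mathbf h$ have at most $s$ nonzero entries. Write the corresponding combination of training points as $p+q$, where $p=\alpha a_++\beta a_-$ and $q=\sum_{l\in\mathsf I}h_lu_l$. If $\alpha=\beta=0$, its squared norm is $\|\mathbf h\|^2$. Otherwise we may take $|\mathsf I|\le s-1$, and then
$$\sum_{l\in\mathsf I}\langle\mu,u_l\rangle^2\le\sum_{l=1}^{s-1}\frac1{l(l+1)}=1-\frac1s\le\Big(1-\frac1{2s}\Big)^2.$$
Now $p=\frac35(\alpha+\beta)\mu+\frac45(\alpha-\beta)f$, and $f$ is orthogonal to both $\mu$ and $q$. This gives $\|p\|^2\ge\frac{18}{25}(\alpha^2+\beta^2)$ and, by Cauchy–Schwarz, $|\langle p,q\rangle|\le(1-\frac1{2s})\|p\|\|q\|$. Therefore
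$$\|p+q\|^2\ge\frac{\|p\|^2+\|q\|^2}{2s}\ge\frac9{25s}\|\mathbf h\|^2.\qquad∎$$

**Remark (Fisher kernels).** If the training points sum to zero, the linear kernel is the Fisher kernel of the model $\mathcal N(\theta,\mathbf I)$ at its maximum likelihood fit $\hat\theta=0$. To arrange this, give each training point $\phi$ three new coordinates of its own, and add the four points $(-\phi+\sqrt{15}\,t_l)/4$. Here $t_1,\dots,t_4$ are the unit vertices of a regular tetrahedron centered at the origin of those coordinates. Each resulting group of five unit vectors sums to zero and has pairwise inner products $-1/4$.

The greedy run is unchanged. If $\psi$ is the component of $\phi$ orthogonal to the selected points, an added point has gain $\langle\rho,\psi\rangle^2/(\|\psi\|^2+15)$. This is either zero or strictly less than the gain of $\phi$.

A 4-sparse combination $y$ meets at most four groups. Write its part in group $g$ as $y_g=b_g\phi_g+\tau_g$, with $\tau_g$ in that group's new coordinates. Then
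$$\|y\|^2=\Big\|\sum_gb_g\phi_g\Big\|^2+\sum_g\|\tau_g\|^2\ge\frac9{100}\sum_g\|y_g\|^2.$$
Any four vectors of a group have a Gram matrix with least eigenvalue $1/4$, so $m_4\ge9/400$, while still $M_3\le3$. The statement with $m_{2r}$ now fails at $k=5000$ and $\epsilon=10^{-4}$, because $\frac{800}3\log10^4<5000$ and $1/5001>10^{-4}$.
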